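# HOW MUCH SIGNAL IMBALANCE CAN OPTIMAL REGULARIZATION TOLERATE? SHARP BOUNDS FOR BLOCK-SPHERICAL FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether more data can hurt optimally tuned ridge regression when the features form $m$ rotation-invariant blocks. The model is linear, with i.i.d. samples and homoscedastic noise. For Gaussian features, a Bayesian argument gives a monotone risk curve when the signal has the same energy per dimension in every block. The argument applies to all such feature laws, and we determine how far its assumption can be relaxed. Let $\rho$ be the ratio of the largest to the smallest energy per dimension. For $m\ge3$, the limiting tuned risk is monotone for every centered Gaussian mixture with this block structure if and only if $\rho=1$. More data can multiply the tuned risk by at most $(1+\rho)^2/(4\rho)$. This constant is sharp, and every finite positive sequence obeying it is approximated by a tuned risk curve, with suitably chosen blocks and sample sizes. In contrast, for these mixtures, the untuned penalty given by the noise-to-signal ratio has a monotone limiting risk whenever $\rho\le1+1/(2m-1)$. For $m\ge2$, this can fail whenever $\rho>1+1/(2m-3)$.

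## 1 INTRODUCTION

The risk of least squares can rise and fall several times as the sample grows, and tuning a ridge penalty is the standard remedy. Nakkiran et al. (2021) proved that tuning gives a monotone risk for isotropic Gaussian features. Wu & Xu (2020) proved an asymptotic version for general covariance and a random isotropic signal. Our starting point is *Spectral Multiplicity Entails Sample-wise Multiple Descent* (Anonymous), which treats Gaussian features whose covariance has $m$ eigenspaces of dimensions $d_i$. Its Theorem 4 shows that tuning removes multiple descent for a deterministic signal whose projections onto the eigenspaces satisfy

$$\|\Pi_i\theta^*\|_2=\sqrt{d_i/d}\quad\text{for all } i.\tag{1}$$

Each of the two hypotheses can be weakened separately. Patil & Du (2023, Theorem 6) proved asymptotic monotonicity without (1) for features $\Sigma^{1/2}z$, where $z$ has i.i.d. entries. On the other hand, the Bayesian proof under (1) needs only that the features be invariant under rotations within each eigenspace. This covers, for example, groups of measurements whose scales vary from one sample to the next. We ask how much of (1) is needed for this larger class.

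The closest negative result we know is due to Nakkiran et al. (2021). It is a two-dimensional example with heteroscedastic noise, checked partly numerically, whose tuned risk rises by about $0.3\%$ from one sample to two. For designs with a variance profile, Bigot et al. (2024) found the optimal penalty under an isotropic prior, and Huang et al. (2026) located the peaks that appear as the penalty vanishes. Sollich (2002) and Canatar et al. (2021) studied non-monotone curves at a fixed, mismatched penalty. Chen et al. (2020) introduced the idea of designing a risk curve, for the ridgeless estimator and a growing number of features. To our knowledge, neither the necessity of (1) nor the exact cost of violating it has been determined.

### 1.1 Problem Setup

**Data Distribution** Split $\mathbb R^d$ into blocks of dimensions $d_1,\dots,d_m$, with orthogonal projections $\Pi_i$. We call $x$ *block-spherical* if its law is invariant under $O(d_1)\times\dots\times O(d_m)$. Its covariance is then $\Sigma=\sum_i\lambda_i\Pi_i$, and we assume $0<\lambda_i<\infty$. The data $(X,\mathbf y)$ consist of $n$ independent copies of $(x,y)$, where

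$$y=x^\top\theta^*+\xi,$$

and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$. We assume $\sigma>0$ and $\theta^*\neq0$.

**Definition 1** (Imbalance). The *signal level* of block $i$ is $q_i=(d/d_i)\|\Pi_i\theta^*\|_2^2$. Write $q_-$ and $q_+$ for the smallest and largest levels. The *imbalance* is $\rho=q_+/q_-\in[1,\infty]$.

Up to the scale of $\theta^*$, condition (1) says that $\rho=1$.

**Ridge Estimator** For $\tau>0$, put

$$\hat\theta_\tau=(X^\top X+\tau dI)^{-1}X^\top\mathbf y,\qquad R_n(\tau)=\mathbb E\|\hat\theta_\tau-\theta^*\|_\Sigma^2,\qquad R_n^*=\inf_{\tau>0}R_n(\tau).$$

Thus $R_n^*$ is the optimally tuned expected excess risk, with the test point drawn from the training distribution.

**Asymptotic Regime** Our examples belong to the following class.

**Definition 2** (Gaussian block mixture). A *Gaussian block mixture* is a finite mixture $\sum_k\pi_k\,\mathcal N(0,\sum_ia_{ki}\Pi_i)$ with $a_{ki}\ge0$ and $\lambda_i=\sum_k\pi_ka_{ki}>0$.

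We fix $\pi,a,q,\sigma$ and let $d\to\infty$, $d_i/d\to\nu_i>0$ and $n/d\to\gamma>0$. Lemma 2 shows that $R_n(\tau)$ has a limit $R(\gamma,\tau)$ and that

$$R_n^*\to R^*(\gamma)\triangleq\inf_{\tau>0}R(\gamma,\tau).$$

### 1.2 Our Contributions

1. We show that exact balance is necessary for monotonicity over this class. For $m\ge3$, every unbalanced signal has a non-monotone limiting tuned risk under some Gaussian block mixture.
2. We find the exact worst-case increase of the tuned risk at imbalance $\rho$, over all block-spherical laws. We also characterize the finite sequences that tuned risk curves with imbalance $\rho$ can approximate.
3. For Gaussian block mixtures in the proportional limit, we show that the untuned penalty $\sigma^2/\|\theta^*\|_2^2$ tolerates an imbalance of $1+\frac1{2m}+O(m^{-2})$ and no more. In particular, tuning can make a monotone risk curve non-monotone.

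## 2 PRELIMINARIES

**Notation** We write $\|u\|_\Sigma^2=u^\top\Sigma u$ and use $\preccurlyeq$ for the Loewner order. Put

$$H=X^\top X/d,\qquad Q=\sum_iq_i\Pi_i,\qquad M_\tau=\tau(H+\tau I)^{-1}.$$

The Kantorovich constant is

$$K(\rho)=\frac{(1+\rho)^2}{4\rho}=1+\frac{(\rho-1)^2}{4\rho}.$$

**Bias-Variance Decomposition** The bias is $\theta^{*\top}\mathbb E[M_\tau\Sigma M_\tau]\theta^*$. The expectation commutes with all block rotations, so it is a linear combination of the $\Pi_i$. This is the symmetrization used by Anonymous, and it gives

$$R_n(\tau)=\frac1d\,\mathbb E\|\Sigma^{1/2}M_\tau Q^{1/2}\|_F^2+\frac{\sigma^2}d\,\mathbb E\operatorname{tr}\big[\Sigma H(H+\tau I)^{-2}\big].\tag{2}$$

**Ridge Risk as a Derivative** For a positive vector $s=(s_0,\dots,s_m)$, define

$$M(s)=\Big(\sum_{i=1}^ms_i^{-1}\Pi_i+H/s_0\Big)^{-1},\qquad B_n(s)=\frac1d\,\mathbb E\operatorname{tr}[\Sigma M(s)].$$

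Then $B_n(s)$ is the Bayes risk for the prior $\mathcal N(0,\sum_is_i\Pi_i/d)$ and noise variance $s_0$. Throughout, $D$ denotes the derivative in $s$ at $(\tau,1,\dots,1)$ in the direction $(\sigma^2,q_1,\dots,q_m)$. Differentiating the inverse and comparing with (2) gives

$$DM=M_\tau(Q+\sigma^2H/\tau^2)M_\tau,\qquad R_n(\tau)=DB_n.\tag{3}$$

## 3 MAIN RESULTS

### 3.1 Optimal Regularization Requires Exact Balance

**Theorem 1.** *The following statements hold.*

1. *Fix $m\ge3$, proportions $\nu_i$, signal levels $q_i$ and $\sigma>0$. Then $R^*$ is nonincreasing for every Gaussian block mixture if and only if $q_1=\dots=q_m$.*
2. *For every $\rho\in(1,\infty)$ and $\varepsilon>0$, there are three block proportions, a signal of imbalance $\rho$, and a two-component Gaussian block mixture for which $R^*(\gamma)<R^*(\gamma')$ at some $\gamma<\gamma'$. One component has probability less than $\varepsilon$.*

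The construction uses the fact that a signal aligned with the strong features can make zero the best nonnegative penalty (Kobak et al., 2020; Wu & Xu, 2020; Richards et al., 2021). An arbitrarily small imbalance suffices for this. We then place the interpolation threshold of a second component at the same sample size. The penalty needed to suppress its peak increases the risk on the first component.

The next theorem gives the exact worst-case size of such an increase.

**Theorem 2.** *The following statements hold.*

1. *For every block-spherical law, every signal of imbalance $\rho<\infty$, and all $n\le n'$, we have $R^*_{n'}\le K(\rho)R^*_n$.*
2. *Let $\rho\in(1,\infty)$ and $\varepsilon>0$. Suppose that $y_1,\dots,y_N>0$ satisfy $y_j\le K(\rho)y_i$ whenever $i<j$. Then there are a Gaussian block mixture with $5N$ blocks, a signal of imbalance $\rho$, a noise level $\sigma>0$, and $\gamma_1<\dots<\gamma_N$ such that $|R^*(\gamma_j)-y_j|<\varepsilon$ for all $j$.*

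Item 1 combines the Bayesian argument of Anonymous with the matrix Kantorovich inequality. Item 2 is the main part. It requires ridge regression to be almost Bayes optimal at one sample size and, at a larger one, maximally inefficient at every penalty.

**Corollary 1.** *For every $\rho\in(1,\infty)$, the supremum of $R^*_{n'}/R^*_n$ over all block-spherical problems of imbalance $\rho$ and all $n\le n'$ equals $K(\rho)$. A single tuned risk curve can have any finite number of ascents and descents, each by a factor arbitrarily close to $K(\rho)$.*

*Proof.* Item 1 of Theorem 2 gives the upper bound. For the rest, apply Item 2 to the sequence $1,K(\rho),1,K(\rho),\dots$ and take $d$ large. □

### 3.2 A Fixed Penalty Tolerates a Small Imbalance

For a balanced signal, the optimal penalty is $\tau^\circ=\sigma^2/\sum_i\nu_iq_i$, the limit of $\sigma^2/\|\theta^*\|_2^2$. We now keep this penalty when the signal is unbalanced.

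**Theorem 3.** *The following statements hold.*

1. *If $\rho\le1+\frac1{2m-1}$, then $R(\gamma,\tau^\circ)$ is nonincreasing in $\gamma$ for every Gaussian block mixture with $m$ blocks. The same holds for every fixed $\tau$ with $\sigma^2/\tau\in[q_-,q_+]$.*
2. *If $m\ge2$ and $1+\frac1{2m-3}<\rho<\infty$, there are a Gaussian block mixture with $m$ blocks, a signal of imbalance $\rho$, and $\sigma>0$ for which $R(\gamma,\tau^\circ)<R(\gamma',\tau^\circ)$ at some $\gamma<\gamma'$.*

**Corollary 2** (Tuning can create an ascent). *For every $\rho\in(1,6/5]$, there is a problem of imbalance $\rho$, with features from a two-component Gaussian block mixture, in which $R(\cdot,\tau^\circ)$ is nonincreasing but $R^*$ is not.*

*Proof.* Apply Item 1 of Theorem 3, with $m=3$, to the example in Item 2 of Theorem 1. □

By the continuity statement in Lemma 2, all our examples can be taken with nondegenerate components and distinct $\lambda_i$. The blocks are then exactly the eigenspaces of $\Sigma$.

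## 4 CONCLUSION

Over block-spherical features with at least three blocks, the monotonicity of tuned ridge regression requires exact signal balance. Imbalance $\rho$ permits an increase by the factor $K(\rho)$ and no more. Our examples have components with widely separated variances, and we make no claim about laws with uniformly bounded kurtosis. We also leave open whether exact balance is necessary when $m=2$, and where the fixed-penalty threshold lies between the two bounds of Theorem 3.

## REFERENCES

Anonymous. Spectral multiplicity entails sample-wise multiple descent. Manuscript under double-blind review.

J. Bigot, I.-M. Dabo, and C. Male. High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile. arXiv:2403.20200, 2024.

A. Canatar, B. Bordelon, and C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications*, 12, 2021.

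L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. arXiv:2008.01036, 2020.

W. Hachem, P. Loubaton, and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Annals of Applied Probability*, 17, 2007.

K. H. Huang, H. Ye, S. Laha, and M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.

D. Kobak, J. Lomond, and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 21, 2020.

A. W. Marshall and I. Olkin. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae*, 40, 1990.

P. Nakkiran, P. Venkat, S. Kakade, and T. Ma. Optimal regularization can mitigate double descent. In *ICLR*, 2021.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

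P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.

D. Richards, J. Mourtada, and L. Rosasco. Asymptotics of ridge(less) regression under general source condition. In *AISTATS*, 2021.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

P. Sollich. Gaussian process regression with mismatched models. In *Advances in Neural Information Processing Systems 14*, 2002.

D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. arXiv:2006.05800, 2020.

## A LEMMAS ON THE LIMITING RISK

We work with the limiting equations in an unnormalized form and with free test weights. A *system* consists of:

- blocks $i$, with masses $\nu_i>0$, levels $q_i\ge0$ and weights $\omega_i\ge0$;
- finitely many sample types $k$, with rates $\pi_k>0$ and energies $b_{ki}\ge0$;
- a noise level $\sigma\ge0$.

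For $\gamma>0$ and positive $s$, consider

$$\nu_i\Big(\frac1{v_i}-\frac1{s_i}\Big)=\gamma\sum_k\frac{\pi_kb_{ki}}{w_k},\qquad w_k=s_0+\sum_jb_{kj}v_j.\tag{4}$$

These are the usual variance-profile equations (Hachem et al., 2007). Except when differentiating in $s$, we take $s=(\tau,1,\dots,1)$. The derivatives $V_i=Dv_i$ and $W_k=Dw_k$ satisfy

$$\nu_i\Big(\frac{V_i}{v_i^2}-q_i\Big)=\gamma\sum_k\frac{\pi_kb_{ki}W_k}{w_k^2},\qquad W_k=\sigma^2+\sum_jb_{kj}V_j.\tag{5}$$

The risk of the system is $R(\gamma,\tau)=\sum_i\omega_iV_i$, and its tuned risk is $R^*(\gamma)=\inf_{\tau>0}R(\gamma,\tau)$. At a fixed $\tau$, risks add under disjoint unions of systems. A Gaussian block mixture defines the system with

$$b_{ki}=\nu_ia_{ki},\qquad \omega_i=\nu_i\lambda_i=\sum_k\pi_kb_{ki}.$$

**Lemma 1.** *Equation (4) has a unique positive solution, which is analytic in the parameters. Equation (5) has a unique solution, which is affine and nondecreasing in $\sigma^2$. With $\kappa=\max(q_+,\sigma^2/\tau)$,*

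$$q_iv_i^2\le V_i\le\kappa v_i,\qquad 0\le W_k\le\kappa w_k,\qquad 0\le\nu_i(1-v_i)\le\gamma\sum_{k:\,b_{ki}>0}\pi_k.\tag{6}$$

*Proof.* Write (4) as $v=\Phi(v)$, where

$$\Phi_i(v)=\Big(\frac1{s_i}+\frac\gamma{\nu_i}\sum_k\frac{\pi_kb_{ki}}{w_k}\Big)^{-1}.$$

This map is continuous and positive, and it preserves $\prod_i[0,s_i]$. Hence it has a positive fixed point. It is also nondecreasing, with $\Phi(cv)<c\Phi(v)$ for $c>1$. If $v,v'$ were fixed points with $c=\max_iv_i/v_i'>1$, then $v\le\Phi(cv')<cv'$, a contradiction. This proves uniqueness.

The Jacobian $J=\Phi'(v)$ is nonnegative, and $(Jv)_i\le v_i-v_i^2/s_i<v_i$. Its spectral radius is therefore less than one. This gives analyticity, uniqueness in (5), and $\partial_sv=(I-J)^{-1}\partial_s\Phi\ge0$.

Since $v$ is homogeneous of degree one in $s$, Euler's identity gives $0\le V_i\le\kappa v_i$. The other bounds follow from (4), (5) and $b_{ki}v_i\le w_k$. □

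**Lemma 2.** *For a Gaussian block mixture, $R_n(\tau)$ and $R_n^*$ converge to the risk and the tuned risk of its system. Both limits are continuous in the variances $a_{ki}$.*

*Proof.* **Fixed penalty.** Let $v_{i,n}(s)=\mathbb E\operatorname{tr}[\Pi_iM(s)]/d_i$. Put $z=x_1/\sqrt d$, and let $M'$ be $M(s)$ with the first sample removed. Taking the trace of $M(s)^{-1}M(s)=I$ over block $i$ and applying the Sherman–Morrison formula gives

$$\frac{d_i}d\Big(1-\frac{v_{i,n}}{s_i}\Big)=\frac nd\,\mathbb E\frac{z^\top M'\Pi_iz}{s_0+z^\top M'z}.$$

Removing or replacing a sample changes $M(s)$ by a matrix of rank at most two and norm at most $\max_is_i$. By the Efron–Stein inequality, the normalized block traces have variance $O(1/d)$. Given $M'$ and the component $k$ of $x_1$, the two Gaussian quadratic forms also have variance $O(1/d)$.

The numerator and denominator therefore differ from $b_{ki}v_{i,n}$ and $s_0+\sum_jb_{kj}v_{j,n}$ by $o(1)$ in $L^2$. The denominator is at least $s_0$, so every limit point of $(v_{i,n})_i$ is positive and solves (4). Hence $v_{i,n}\to v_i$.

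Each $v_{i,n}$ is concave in $s$, being the minimum over linear estimators of a mean squared error that is linear in $s$. Pointwise convergence of differentiable concave functions to a differentiable limit on an open convex set implies convergence of their gradients (Rockafellar, 1970, Theorem 25.7). Now (3) gives $R_n(\tau)\to R(\gamma,\tau)$.

**Tuned penalty.** We use two bounds that hold in every dimension. With $C^2=q_+\max_i\lambda_i/(4\sigma^2\min_i\lambda_i)$,

$$R_n(\tau+h)\le(1+C\sqrt h)^2R_n(\tau)\qquad(h\ge0),\tag{7}$$

$$R_n(\tau)\ge\sum_i\frac{d_i}d\lambda_iq_i\,v_{i,n}(T,1,\dots,1)^2\qquad(\tau\ge T).\tag{8}$$

To prove (7), diagonalize $H$ to obtain

$$(M_{\tau+h}-M_\tau)^2\preccurlyeq\tfrac h4H(H+\tau I)^{-2}.$$

By (2), the square root of the bias changes by at most $C\sqrt{hR_n(\tau)}$, while the variance does not increase. This gives (7). For (8), apply Jensen's inequality to the bias, using that $\mathbb EM_\tau=\sum_iv_{i,n}\Pi_i$ is nondecreasing in $\tau$.

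Round each $\tau\le T$ up to a multiple of $h$, and use convergence on this finite grid. We get

$$\liminf R_n^*\ge\min\Big\{\frac{R^*(\gamma)}{(1+C\sqrt h)^2},\ \sum_i\omega_iq_iv_i(T,1,\dots,1)^2\Big\}.$$

As $T\to\infty$, both the second entry and $R(\gamma,T)$ tend to $\sum_i\omega_iq_i$. Letting also $h\to0$ gives $\liminf R_n^*\ge R^*(\gamma)$. Pointwise convergence gives $\limsup R_n^*\le R^*(\gamma)$.

**Continuity.** Bounds (7) and (8) pass to the limit $d\to\infty$. The same grid argument therefore gives convergence of tuned risks along any sequence of mixtures for which $C$ stays bounded and $(\omega,v,V)$ converge, at each $\tau$, to those of a system. Lemma 1 then gives continuity in $a$. □

**Lemma 3** (Realization). *Fix a system with $\sigma>0$, finitely many $\gamma_j$, a penalty $\tau$, and $\varepsilon>0$. There are a constant $c>0$ and a Gaussian block mixture such that the values $R^*(c\gamma_j)$ and $R(c\gamma_j,\tau)$ of the mixture are within $\varepsilon$ of the values $R^*(\gamma_j)$ and $R(\gamma_j,\tau)$ of the system. The mixture has proportions $\nu_i/\sum_j\nu_j$, and $q$ and $\sigma$ are unchanged. If the system has $\sigma=0$, the same holds with a sufficiently small positive noise level.*

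*Proof.* The risk is continuous and nondecreasing in $\omega$ and $\sigma^2$, and decreasing limits commute with infima. We may therefore assume that $\sigma$ and all $\omega_i$ are positive. Scaling masses and rates together, we may assume $\sum_i\nu_i=1$.

For small $p>0$, form a mixture with the following energy vectors:

- $b_k=(b_{ki})_i$, with probability $p\pi_k$;
- $p^{-2}(\omega-p\sum_k\pi_kb_k)$, with probability $p^2$;
- zero, with the remaining probability.

Its weights are exactly $\omega$. At sample ratio $\gamma/p$, multiply its equations (4) and (5) by $v_i$ and $v_i^2$, respectively. By (6), they differ from the equations of the system by terms bounded by $\gamma p$ and $\kappa\gamma p$. Boundedness and uniqueness imply that $(v,V)$ converge at every penalty as $p\to0$. The constant $C$ in (7) does not depend on $p$, so the tuned risks converge as well. □

## B PROOF OF THEOREM 1

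Sufficiency in Item 1 is the case $\rho=1$ of Theorem 2, Item 1, proved in Appendix C.1. For necessity, relabel the blocks so that $q_1>q_2$. We take the disjoint union of two systems.

**A part that prefers zero penalty.** On blocks 1 and 2, use one type of rate one. Set $a_1=2L$, $a_2=L$, and take energies and weights $b_i=\omega_i=\nu_ia_i$. Since $a_1>a_2$ and $q_1>q_2$, we can fix $L$ so large that

$$\frac{\sigma^2+\sum_ib_iq_i}{\sum_ib_i}<\frac{\sum_ib_ia_iq_i}{\sum_ib_ia_i}.\tag{9}$$

Put $u=1/w$. Equations (4) and (5) become

$$v_i=\frac1{1+\gamma a_iu},\qquad \tau=\frac1u-\sum_ib_iv_i,$$

$$V_i=v_i^2(q_i+\gamma a_iu^2W),\qquad W=\frac{\sigma^2+\sum_ib_iq_iv_i^2}{1-\gamma u^2\sum_ib_ia_iv_i^2}.$$

For small $\gamma$, the equation $u\sum_ib_iv_i=1$ has a unique positive root $u_0(\gamma)$. This root is smooth in $\gamma$, with $u_0(0)=1/\sum_ib_i$. As $\tau$ decreases from $\infty$ to $0$, $u$ increases from $0$ to $u_0(\gamma)$.

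The risk $P=\sum_ib_iV_i$ is smooth in $(\gamma,u)$. Uniformly for bounded $u$,

$$\partial_uP=2\gamma\Big[u\Big(\sigma^2+\sum_ib_iq_i\Big)\sum_ib_ia_i-\sum_ib_ia_iq_i\Big]+O(\gamma^2).$$

By (9), we can fix a small $\gamma_0>0$ for which this derivative is negative on $[0,u_0(\gamma_0)]$. Thus $P(\gamma_0,\tau)$ is strictly increasing in $\tau$. Moreover, $P_0(\gamma)=\lim_{\tau\downarrow0}P(\gamma,\tau)$ is smooth near $\gamma_0$.

**A part with an interpolation threshold at $\gamma_0$.** Let $\nu=\sum_{i\ge3}\nu_i$. On blocks $3,\dots,m$, use one type of rate $\nu/\gamma_0$, with energies $A\nu_i/\nu$ and weights $\nu_i/\nu$. Here $A$ is a large parameter.

All these blocks have the same value $v_i=v$. Put $g=\gamma/\gamma_0$, $h=\tau/A$ and $\bar q=\sum_{i\ge3}\nu_iq_i/\nu$. The risk $U$ of this part satisfies

$$1-v=\frac{gv}{h+v},\qquad U=v^2\Big(\bar q+g\,\frac{\sigma^2/A+U}{(h+v)^2}\Big).$$

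If $g<1$ and $\tau\downarrow0$, then $v\to1-g$ and

$$U\to\bar q(1-g)+\frac{g\sigma^2}{A(1-g)}.$$

Take $g=1-A^{-1/2}$. For a constant $C_1>0$ independent of $A$, the union satisfies

$$R^*\big(\gamma_0(1-A^{-1/2})\big)\le P_0(\gamma_0)+C_1A^{-1/2}.\tag{10}$$

If $g=1$, then $v/(h+v)=1-v$ and $v^2=h(1-v)\le h$. For $h\le1/4$, it follows that

$$U\ge\frac{\sigma^2(1-v)^2}{2Av}\ge\frac{\sigma^2}{8\sqrt{A\tau}}.$$

Fix $\tau_0$ with $\sigma^2/(8\sqrt{\tau_0})=2C_1$, and let $A$ be large. For $\tau\le\tau_0$, the risk of the union at $\gamma_0$ is at least $P_0(\gamma_0)+2C_1A^{-1/2}$. For $\tau\ge\tau_0$, it is at least $P(\gamma_0,\tau_0)$, which exceeds $P_0(\gamma_0)$ by a positive constant independent of $A$. Therefore

$$R^*(\gamma_0)\ge P_0(\gamma_0)+2C_1A^{-1/2}.$$

Together with (10), this is a strict increase. Lemma 3 completes the proof of Item 1.

For Item 2, take $q=(\rho,1,1)$ and masses $(1,1,\gamma_0/A)$. The preceding estimates apply because they do not depend on $\nu$. The rates are now $1$ and $1/A$, and $\omega_i=\sum_k\pi_kb_{ki}$ already holds. Normalizing the masses and rates only rescales $\gamma$ and the risk. We obtain a two-component mixture whose second component has probability $1/(A+1)$. □

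## C PROOF OF THEOREM 2

### C.1 Proof of Item 1

The inequality of Marshall & Olkin (1990) states that if $Y^\top Y=I$ and $q_-I\preccurlyeq\Omega\preccurlyeq q_+I$ with $q_->0$, then

$$Y^\top\Omega Y\preccurlyeq K(q_+/q_-)\,(Y^\top\Omega^{-1}Y)^{-1}.$$

Choose $\tau$ with $\sigma^2/\tau\in[q_-,q_+]$, and take

$$Y=\begin{pmatrix}I\\X/\sqrt{\tau d}\end{pmatrix}M_\tau^{1/2},\qquad\Omega=Q\oplus\frac{\sigma^2}\tau I_n.$$

Conjugating the inequality by $M_\tau^{1/2}$ gives

$$M_\tau(Q+\sigma^2H/\tau^2)M_\tau\preccurlyeq K(\rho)(Q^{-1}+H/\sigma^2)^{-1}.$$

By (3), $R_n^*\le K(\rho)B_n(\sigma^2,q)$. By (2), every $R_n(\tau)$ is the average risk of an estimator under the prior $\mathcal N(0,Q/d)$, so $B_n(\sigma^2,q)\le R_n^*$. Finally, $B_n$ is nonincreasing in $n$, because adding a sample increases $H$ in the Loewner order. Hence

$$R^*_{n'}\le K(\rho)B_{n'}(\sigma^2,q)\le K(\rho)B_n(\sigma^2,q)\le K(\rho)R_n^*.\qquad\square$$

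### C.2 Proof of Item 2

By Lemma 3, we may work with systems having $\sigma=0$. We use two constructions. In the first, the risk near zero penalty is about $K(\rho)$ times the risk at penalty $\rho-1$. The second makes penalties away from zero expensive at one chosen sample size.

**Lemma 4.** *Consider three blocks with masses $(\delta,\delta^{-1},\mu)$ and levels $(1,\rho,1)$. Use two types of rate one, with energies $(\delta,1,0)$ and $(\delta^{-1},0,\delta^{-3})$. Fix $\gamma\ne\mu$. As $\delta\to0$, uniformly for $\tau\in(0,\rho]$,*

$$V_1\to\begin{cases}f_\gamma(\tau)\triangleq\dfrac{(1+\tau)^2+\gamma\rho}{(1+\tau+\gamma)^2},&\gamma<\mu,\\[2mm]0,&\gamma>\mu.\end{cases}$$

*Proof.* By (6), $v_2\to1$ and $V_2\to\rho$. Hence $w_1\to1+\tau$ and $W_1\to\rho$, uniformly in $\tau$.

If $\gamma<\mu$, then (6) gives $w_2\ge(1-\gamma/\mu)\delta^{-3}$ and $W_2\le\rho w_2$. Thus

$$\frac1{v_1}=1+\frac\gamma{w_1}+O(\delta),\qquad \frac{V_1}{v_1^2}=1+\frac{\gamma W_1}{w_1^2}+O(\delta),$$

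which gives the first limit.

If $\gamma>\mu$, use the bounds $\gamma b_{21}v_1/w_2\le\delta$ and $\gamma b_{23}v_3/w_2\le\mu$ from (4). They imply $\gamma\tau/w_2\ge\gamma-\mu-\delta$. Consequently $w_2=O(1)$, and $V_1\le\rho v_1\le\rho\delta w_2\to0$. □

**Lemma 5.** *Consider two blocks with masses $(1/2,\mu)$ and levels $(1,1)$. Use two types of rate one, with energies $(A,0)$ and $(A,A)$. Let $\gamma,\mu\in[1,2]$ and $h=\tau/A$. Then*

$$V_1\le C_{\gamma,\mu}h^2\quad\text{if }\gamma\ne\mu,\qquad V_1\ge c\min(h,1)^{3/2}\quad\text{if }\gamma=\mu,$$

*where $c>0$ is an absolute constant.*

*Proof.* Divide the energies and the penalty by $A$. Then $w_1=h+v_1$ and $w_2=h+v_1+v_2$, and the equations are

$$\frac{1-v_1}2=\frac{\gamma v_1}{w_1}+\frac{\gamma v_1}{w_2},\qquad\mu(1-v_2)=\frac{\gamma v_2}{w_2},$$

$$\frac{V_1}{v_1^2}=1+\frac{2\gamma V_1}{w_1^2}+\frac{2\gamma(V_1+V_2)}{w_2^2},\qquad\frac{V_2}{v_2^2}=1+\frac\gamma\mu\cdot\frac{V_1+V_2}{w_2^2}.$$

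The first equation gives $h/(h+8)\le v_1\le h$ and $2\gamma v_1^2/w_1^2\le1/2$. Also $V_i\le v_i$ by (6).

*Case $\gamma<\mu$.* Here $w_2\ge v_2\ge1-\gamma/\mu$. Thus $V_1\le2v_1^2(1+4/w_2)=O(h^2)$.

*Case $\gamma>\mu$.* Here $v_2/w_2\le\mu/\gamma$, so $w_1\le w_2\le Lh$ with $L=2/(1-\mu/\gamma)$. Let $r=\max_iV_i/v_i$. Then $W_k/w_k\le r(1-1/L)$ for both types. By (4) and (5), $V_i/v_i$ equals $v_i$ plus a nonnegative combination of the $W_k/w_k$ with total coefficient $1-v_i$. Therefore

$$r\le Lh+r(1-1/L).$$

It follows that $r\le L^2h$ and $V_1\le L^2h^2$.

*Case $\gamma=\mu$.* Here $v_2/w_2=1-v_2$, so $v_2^2=(1-v_2)(h+v_1)\le2h$. The equation for $V_2$ gives $V_2\ge v_2^2+(1-v_2)^2V_2$, and hence $V_2\ge v_2/2$. Consequently,

$$V_1\ge\frac{2v_1^2V_2}{w_2^2}\ge\frac{v_1^2(1-v_2)^2}{v_2}.$$

For $h\le1/8$, this is at least $(h/9)^2/(4\sqrt{2h})$. For $h\ge1/8$, use $V_1\ge v_1^2\ge65^{-2}$. □

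**Assembling the curve.** Write $K=K(\rho)$. The function in Lemma 4 satisfies

$$f_*\triangleq f_1(\rho-1)=\frac\rho{1+\rho},\qquad f_1(0)=\frac{1+\rho}4=Kf_*.$$

Let $z_j=\min_{i\le j}y_i$ for $j\le N$, and let $z_{N+1}=0$. By assumption, $z_j\le y_j\le Kz_j$. Decrease $\varepsilon$ so that $2\varepsilon<(K-1)z_N$. For a small $\eta\in(0,1)$, choose

$$1<\gamma_1<\mu_1<\gamma_2<\dots<\gamma_N<\mu_N<1+\eta.$$

For each $\ell\le N$, take a copy of the system in Lemma 4 with $\mu=\mu_\ell$. Give its first block the weight $(z_\ell-z_{\ell+1})/f_*$ and its other blocks weight zero. Let $P$ be the total risk of these copies.

At $\gamma_j$, only the copies with $\ell\ge j$ contribute as $\delta\to0$. Taking $\eta$ and then $\delta$ small gives

$$|P(\gamma_j,\tau)-z_jf_1(\tau)/f_*|<\varepsilon/2\qquad(j\le N,\ 0<\tau\le\rho).$$

Thus there is $\tau_0>0$ such that, for every $j$,

$$P(\gamma_j,\rho-1)<z_j+\varepsilon/2,\qquad P(\gamma_j,\tau)>Kz_j-\varepsilon\quad(\tau\le\tau_0).\tag{11}$$

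For each $j$, add a copy of the system in Lemma 5 with $\mu=\gamma_j$ and weights $(\alpha_j,0)$. The union has $5N$ blocks and imbalance $\rho$. Let $F_j(\alpha)$ be its tuned risk at $\gamma_j$, for $\alpha\in[A^{-1},A^{7/4}]^N$. This function is continuous, since

$$F_j(\alpha')\le\max\big(1,\max_i\alpha_i'/\alpha_i\big)\,F_j(\alpha).$$

For large $A$, the following bounds hold on opposite faces of the cube.

- If $\alpha_j=A^{-1}$, choose $\tau=\rho-1$. The added copies contribute $O(A^{-1/4})$ in total, so $F_j(\alpha)\le z_j+\varepsilon$.
- If $\alpha_j=A^{7/4}$, every $\tau\ge\tau_0$ has risk at least $c\tau_0^{3/2}A^{1/4}$. Smaller penalties are covered by (11). Hence $F_j(\alpha)\ge Kz_j-\varepsilon$.

The Poincaré–Miranda theorem states that a continuous map from a cube to $\mathbb R^N$ has a zero if each coordinate is nonpositive on the corresponding lower face and nonnegative on the upper face. It follows that $(F_1,\dots,F_N)$ attains every point of $\prod_j[z_j+\varepsilon,Kz_j-\varepsilon]$.

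One such point is within $\varepsilon$ of $(y_j)$ in each coordinate. Lemma 3 now gives a mixture with error at most $2\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. □

## D PROOF OF THEOREM 3

### D.1 Proof of Item 1

We interpret (4) as an electrical network and expand its Green function over paths. As in the entrywise perturbation bounds for Markov chains of O'Cinneide (1993), the resulting estimate depends on the number of blocks and not on the sizes of the coefficients.

**The network.** The interior vertices are the blocks $i$ and the types $k$. Attach a separate boundary vertex $\bar x$ to each interior vertex $x$. Define conductances

$$c_{ik}=\frac{\gamma\pi_kb_{ki}v_i}{w_k},\qquad c_{i\bar i}=\frac{\nu_iv_i}{s_i},\qquad c_{k\bar k}=\frac{\gamma\pi_ks_0}{w_k},$$

omitting edges with $b_{ki}=0$. Equation (4) says that the total conductance is $\nu_i$ at block $i$ and $\gamma\pi_k$ at type $k$. Write

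$$(\mathcal Lf)_x=\sum_yc_{xy}(f_x-f_y),\qquad\mathcal E(f,g)=\sum_{\{x,y\}}c_{xy}(f_x-f_y)(g_x-g_y).$$

Define a function $r$ on the vertices by

$$r_i=D\log v_i,\qquad r_k=D\log w_k,\qquad r_{\bar i}=q_i,\qquad r_{\bar k}=\sigma^2/\tau.$$

Then

$$D\log c_{ik}=r_i-r_k,\qquad D\log c_{i\bar i}=r_i-r_{\bar i},\qquad D\log c_{k\bar k}=r_{\bar k}-r_k.\tag{12}$$

The total conductances do not depend on $s$, so $\mathcal Lr=0$ at every interior vertex. The maximum principle gives $q_-\le r\le q_+$.

For a set $E$ of blocks, let $G_E$ be the inverse of $\mathcal L$ with zero values imposed on the boundary and on $E$.

**Lemma 6.** *For every block $i\notin E$, we have $D\log G_E(i,i)\ge-2(r_i-q_-)$.*

*Proof.* By Dirichlet's principle, $1/G_E(i,i)$ is the minimum of $\mathcal E(f,f)$ over functions with $f_i=1$ that vanish on the boundary and on $E$. Let $f$ be the minimizer, and put $\tilde r=r-q_-\ge0$. The envelope theorem and (12) give

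$$D\frac1{G_E(i,i)}\le\sum_{\{x,y\}}c_{xy}(f_x-f_y)^2(\tilde r_x+\tilde r_y)=2\mathcal E(f,f\tilde r)-\mathcal E(f^2,\tilde r).$$

The last equality holds edge by edge. Since $\tilde r$ is harmonic and $f$ vanishes on the boundary, $\mathcal E(f^2,\tilde r)=0$. Also $f_x(\mathcal Lf)_x=0$ for $x\ne i$, so

$$\mathcal E(f,f\tilde r)=\tilde r_i\,\mathcal E(f,f)=\tilde r_i/G_E(i,i).$$

This proves the bound. □

**The derivative in the sample size.** Put $t_i=-\gamma\partial_\gamma\log v_i$ and $t_k=-\gamma\partial_\gamma\log w_k$, with $t=0$ on the boundary. Differentiating the total conductances in $\gamma$ gives $(\mathcal Lt)_i=\sum_kc_{ik}$ and $(\mathcal Lt)_k=0$. Hence

$$-\gamma\partial_\gamma v_i=v_i\sum_{j,k}G_\varnothing(i,j)\,c_{jk},$$

where $j$ ranges over blocks and $k$ over types.

For distinct blocks $i,j\notin E$, block matrix inversion and harmonicity at the type vertices give the last-exit decomposition

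$$G_E(i,j)=G_E(i,i)\sum_k\ \sum_{i'\notin E\cup\{i\}}\frac{c_{ik}c_{i'k}}{\gamma\pi_k}\,G_{E\cup\{i\}}(i',j).$$

Iterating expresses $-\gamma\partial_\gamma v_i$ as a finite sum of positive terms

$$\Theta=v_{i_1}\prod_{u=1}^{\ell}g_u\,c_{i_uk_u}\prod_{u=1}^{\ell-1}\frac{c_{i_{u+1}k_u}}{\gamma\pi_{k_u}},\qquad g_u=G_{\{i_1,\dots,i_{u-1}\}}(i_u,i_u).$$

Here $i=i_1,\dots,i_\ell$ are distinct blocks, so $\ell\le m$. By (12) and Lemma 6,

$$\begin{aligned}D\log\Theta&=r_{k_\ell}+\sum_{u=1}^\ell\big(D\log g_u+2r_{i_u}-2r_{k_u}\big)\\&\ge2\ell q_--r_{k_\ell}-2\sum_{u<\ell}r_{k_u}\\&\ge2\ell q_--(2\ell-1)q_+.\end{aligned}$$

This is nonnegative when $\rho\le2m/(2m-1)$. Therefore $-\gamma\partial_\gamma V_i=\sum D\Theta\ge0$ for every block $i$. □

### D.2 Proof of Item 2

We first build a chain whose risk increases when a source of noise is removed. We then use an additional block to remove that noise abruptly as the sample grows.

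**The chain.** Let $\ell=m-1$, $\tau=1$ and $\sigma^2=q_m=\rho$. Take $\ell$ blocks of mass one and level one, and $\ell$ types of rate one. Type $k<\ell$ has energy $\delta$ on blocks $k$ and $k+1$. Type $\ell$ has energy $\delta$ on block $\ell$.

Add an external term $\beta s_m$ to $w_\ell$, and correspondingly $\beta\rho$ to $W_\ell$. The uniqueness and analyticity arguments of Lemma 1 are unchanged. Let $F(\gamma,\beta)$ be the resulting value of $V_1$.

At $\gamma=1$ and $\beta=0$, the derivatives in $\beta$ satisfy

$$v_i'=\delta v_i^2\Big(\frac{w_{i-1}'}{w_{i-1}^2}+\frac{w_i'}{w_i^2}\Big),\qquad w_k'=\delta(v_k'+v_{k+1}')\ \ (k<\ell),\qquad w_\ell'=\delta v_\ell'+s_m,$$

where the term with index zero is absent. This is a linear system on the path $v_1,w_1,\dots,v_\ell,w_\ell$, and each step along the path carries a factor $\delta$. Its Neumann series gives $v_1'=\delta^{2\ell-1}\Psi(\delta,s)$, where $\Psi$ is analytic and

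$$\Psi(0,s)=s_m\prod_{i=1}^\ell(s_i/s_0)^2.$$

By the assumption on $\rho$,

$$D\log\Psi(0,\cdot)=2\ell-(2\ell-1)\rho<0.$$

Thus $\partial_\beta F(1,0)<0$ for small $\delta>0$. Fix such a $\delta$, then a small $\beta>0$, and then a small $\eta>0$, so that

$$F(1-\eta,\beta)<F(1,0).\tag{13}$$

**Removing the noise with more data.** Replace the external term by a block $m$ of mass $A$ and level $\rho$, on which type $\ell$ has energy $\beta/\eta$. Add a type of rate $A$ with energy $A$ on block $m$ only. Set $\sigma^2=(\ell+A\rho)/(\ell+A)$, so that $\tau^\circ=1$ after the masses are normalized. Give block 1 weight one and all other blocks weight zero.

As $A\to\infty$, we have $\sigma^2\to\rho$. By (4), (5) and (6),

$$1-v_m=\frac{\gamma Av_m}{1+Av_m}+O(A^{-1}),$$

$$V_m=\rho v_m^2+\gamma\Big(\frac{Av_m}{1+Av_m}\Big)^2\Big(V_m+\frac{\sigma^2}A\Big)+O(A^{-1}).$$

For $\gamma\le1$, these equations and $V_m\le\rho v_m$ imply that $v_m\to1-\gamma$ and $V_m\to\rho(1-\gamma)$. By uniqueness in the chain equations, the risk tends to $F(1-\eta,\beta)$ at $\gamma=1-\eta$ and to $F(1,0)$ at $\gamma=1$.

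By (13), the risk is strictly larger at $\gamma=1$ than at $\gamma=1-\eta$ when $A$ is large. Lemma 3 transfers this increase to a Gaussian block mixture with the same $\tau^\circ$. □
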